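\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,hscale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tb}{\tau_{\mathrm{ball}}}
\newcommand{\tc}{\tau_{\mathrm{bcc}}}
\newcommand{\hv}{\operatorname{vol}_{\mathbb H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Fourteen neighbors in optimal CVTs]{Large Optimal Centroidal Voronoi Tessellations in 3D Have Cells with at Least Fourteen Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choksi and Lu proved that a cell of an optimal centroidal Voronoi tessellation of the cube in $\R^3$ touches at most $N_*$ other cells, where $N_*$ does not depend on the number $n$ of generators. We prove that no such bound can be smaller than $14$, the value predicted by Gersho's conjecture. For large $n$ the cells touch more than $13.05$ others on average, and the same holds in every subcube whose side is at least a fixed multiple of $n^{-1/3}$. Contacts along edges and at vertices are counted; for nondegenerate tessellations the result is a bound on the number of faces. The proof rests on an exact formula for the total hyperbolic volume of the Delaunay cells of a periodic point set.
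\end{abstract}

\maketitle

\textbf{Classification.} 52C35, 52C45, 52C22, 51M10, 49Q20.

\section{Introduction}

Let $Q=[0,1]^3$ and let $Y\subseteq Q$ be a finite set of \emph{generators}. The Voronoi cell of $y\in Y$ and the quantization energy of $Y$ are
\begin{equation}\label{energy}
V_y=\{x\in Q:\ |x-y|=\dist(x,Y)\},\qquad E(Y)=\int_Q\dist^2(x,Y)\dd x .
\end{equation}
Throughout, $Y_n$ denotes a minimizer of $E$ among sets of $n$ points. Each of its points is the centroid of its cell, and the cells form an \emph{optimal centroidal Voronoi tessellation} (CVT).

Gersho's conjecture \cite{Ge} predicts that for large $n$ the typical cell is close to a truncated octahedron, the cell of the body centered cubic (BCC) lattice. This polytope has $14$ faces. The BCC lattice is optimal among lattices \cite{BS} and asymptotically locally optimal under small periodic deformations \cite{AI}, but little is known about the true minimizers.

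We call two distinct generators \emph{neighbors} if their closed cells intersect, and we write $N(y)$ for the number of neighbors of $y$. A configuration is \emph{nondegenerate} if no five generators lie on the boundary of an open ball free of generators. In that case, away from $\partial Q$, $N(y)$ is the number of faces of $V_y$. Choksi and Lu \cite{CL} bounded the number of faces of an optimal cell by proving that $N(y)\le N_*$, with a constant $N_*$ of order $10^{20}$ that is independent of $n$. They asked for methods that would lower this constant.

This paper establishes a limit on how far it can be lowered (Theorem \ref{main}). For large $n$, the generators of $Y_n$ have more than $13.05$ neighbors on average, so that any bound on $N(y)$ is at least $14$. The proof does not assume any part of Gersho's conjecture.

The main tool is hyperbolic volume. Each Delaunay cell is inscribed in a sphere. If the ball bounded by that sphere is regarded as the Klein model of hyperbolic space, the cell becomes an ideal polyhedron. We show that, for a periodic set, the total volume of these polyhedra per generator is exactly
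\[
2\pi\,\bigl(1+\text{the mean of }\log\cos\gamma\bigr).
\]
Here $\gamma$ is the angle between a ray from a generator and the normal of the face through which the ray leaves the cell, and the mean is over generators and directions. Low energy forces $\gamma$ to be small on average. The hyperbolic volume is then large, and many tetrahedra are needed to fill it.

Bounding the size of a triangulation from below by hyperbolic volume is an idea that we take from Sleator, Tarjan and Thurston \cite{STT}; see also Smith \cite{Sm}. Rivin \cite{Ri} relates volumes of ideal tetrahedra to planar Delaunay triangulations. We have not seen the formula above, or its connection with quantization, in the literature.

\section{Counting neighbors: previous results and the statement of the main theorem}

\subsection{Earlier Approaches to a Lower Bound}

Let $X\subset\R^3$ be \emph{periodic}, that is, a union of $k\ge1$ distinct translates of a lattice $\Lambda$ of covolume $A$. Its cells are taken in $\R^3$. We write $\overline N(X)$ for the mean of $N(y)$ over one period, and put
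\[
E(X)=\int_{\R^3/\Lambda}\dist^2(x,X)\dd x,\qquad \tau(X)=\frac{k^{2/3}E(X)}{A^{5/3}} .
\]
The number $\tau(X)$ is invariant under scaling. Its value for the BCC lattice (see \cite{CS}) and the second moment of a ball of unit volume are
\[
\tc=\frac{19}{64\cdot2^{1/3}}\approx0.235630,\qquad
\tb=\frac35\Bigl(\frac3{4\pi}\Bigr)^{2/3}\approx0.230901 .
\]

The planar theory bounds the energy of one cell in terms of its number of sides \cite{Gr1}. In space one can similarly compare the pyramid over each face with a circular cone. This was proposed by Ajjanagadde and carried out for lattices by Liu \cite[Theorem B]{Liu}. At the energy $\tc$, that comparison excludes ten faces but not eleven. Moreover, no inequality valid for all convex polytopes can exclude twelve, since the regular dodecahedron of unit volume has second moment about $0.23439<\tc$ \cite{CS}. One has to use the way in which the cells fit together.

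Two known bounds do so, under hypotheses that are not available for $Y_n$. For a lattice $\Lambda$, the shortest vectors in the seven nonzero classes of $\Lambda/2\Lambda$ give at least $14$ neighbors. For foams whose cells have equal pressures, Kusner \cite{Ku} used Plateau's rules to show that the mean number of faces exceeds $13.39$.

\subsection{Two Results Used in the Proof}

\begin{thm}\label{CLthm}
{\bf (Choksi and Lu \cite{CL}; see also Gruber \cite{Gr2}.)}
There are constants $D,v>0$ such that, for all $n\ge4$, every cell $V$ of every minimizer $Y_n$ satisfies
\[
\diam V\le Dn^{-1/3},\qquad |V|\ge vn^{-1}.
\]
\end{thm}

\begin{thm}\label{Milnor}
{\bf (See Milnor \cite[Appendix]{Mi}.)}
Every ideal tetrahedron in hyperbolic $3$-space has volume at most $v_3=1.0149416\ldots$, the volume of the regular ideal tetrahedron.
\end{thm}

\subsection{The Statement of the Results}

\begin{thm}\label{main}
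(i) Every periodic set $X\subset\R^3$ satisfies
\begin{equation}\label{tradeoff}
\overline N(X)\ \ge\ 2+\frac{4\pi}{v_3}\left[\frac74\Bigl(\frac{\tb}{\tau(X)}\Bigr)^{3/2}-\frac{161}{200}\right].
\end{equation}
In particular, if $\tau(X)\le\tc$, then $\overline N(X)>13.05$ and some generator has at least $14$ neighbors.

\smallskip
(ii) There is a constant $L_0$ with the following property. Let $Y_n$ be a minimizer of \eqref{energy}, and let $\Omega\subseteq Q$ be an open axis-parallel cube of side at least $L_0n^{-1/3}$. Then
\begin{equation}\label{local}
\frac1{\sharp(Y_n\cap\Omega)}\sum_{y\in Y_n\cap\Omega}N(y)>13.05,
\end{equation}
and at least a fixed positive proportion of the generators in $\Omega$ have $14$ or more neighbors. If $Y_n$ is nondegenerate, both statements also hold with faces in place of neighbors.
\end{thm}

For $n\ge L_0^3$ one may take $\Omega$ to be the interior of $Q$, which contains all the generators. Every point of the BCC lattice has exactly $14$ neighbors, so the number $14$ in (i) is best possible.

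\medskip
{\bf Remark:} Without an assumption on the energy, $\overline N(X)$ can be smaller than $13$. Add to $\Z^3$ the points $(\frac12+4a,\frac12+4b,\frac jm)$ with $a,b,j\in\Z$. There are then $16+m$ points per period. The cell of an added point is a horizontal slice of thickness $1/m$, and for $a=b=0$ it lies in $\{|x_1-\frac12|+|x_2-\frac12|\le\frac34\}$. It touches two other slices. With at most two exceptions per period, it touches at most four cells of integer points. Hence $\overline N\le 10+O(1/m)$.

\section{The proof of Theorem \ref{main}{\it (i)}}\label{sec-periodic}

Fix a periodic set $X$ and write $\rho(x)=\dist(x,X)$. All sums over Voronoi faces $F$, Voronoi edges $e$ and Delaunay cells $P$ are taken modulo $\Lambda$.

If the face $F$ separates the cells of $y$ and $y'$, set
\[
h_F=\tfrac12|y-y'|,\qquad \mathrm d\omega=h_F\,\rho^{-3}\dd\sigma\quad\text{on }F,
\]
where $\sigma$ is area. Thus $\omega$ is solid angle as seen from $y$ or $y'$, and $h_F/\rho=\cos\gamma$. Each face belongs to two cells, so polar coordinates around the generators give
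\begin{equation}\label{polar}
\sum_F\int_F\mathrm d\omega=2\pi k,\qquad
\sum_F\int_F\rho^3\dd\omega=\frac32A,\qquad
\sum_F\int_F\rho^5\dd\omega=\frac52E(X).
\end{equation}

The \emph{Delaunay cell} $P$ of a Voronoi vertex $o$ is the convex hull of the generators nearest to $o$. These polytopes form a face-to-face tiling of $\R^3$, dual to the Voronoi tessellation. The vertices of $P$ lie on the sphere with center $o$ and radius $R=\rho(o)$. In the Klein model bounded by this sphere, $P$ is an ideal polyhedron of volume
\[
\hv(P)=\int_P\frac{R}{(R^2-|x-o|^2)^2}\dd x .
\]

We use three lemmas, which are proved in Section \ref{sec-lemmas}.

\begin{lem}\label{identity}
(The volume formula) For every periodic set,
\[
\sum_P\hv(P)=\sum_F\int_F\Bigl(1-\log\frac{\rho}{h_F}\Bigr)\dd\omega .
\]
\end{lem}

\begin{lem}\label{compare}
(Reduction to discs) Let $f:(0,\infty)\to\R$ be continuous and suppose that
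\begin{equation}\label{disc}
\int_h^R\frac{f(s)}{s^2}\dd s\le\frac1R\log\frac Rh\qquad\text{whenever }0<h\le R .
\end{equation}
Then, for every periodic set,
\[
\sum_F\int_F\Bigl(1-\log\frac{\rho}{h_F}\Bigr)\dd\omega\ \ge\ \sum_F\int_Ff(\rho)\dd\omega .
\]
\end{lem}

Condition \eqref{disc} is the desired inequality for a single face shaped like a disc centered at the midpoint of its two generators. An actual face need not contain that midpoint, and the conclusion is asserted only for the sum over all faces.

\begin{lem}\label{test}
The function $f(s)=\frac78(5s^3-3s^5)-\frac{161}{200}$ satisfies \eqref{disc}.
\end{lem}

\begin{proof}({\bf of Theorem \ref{main}{\it (i)}})
{\em Step 1: a lower bound on the hyperbolic volume.} Rescale $X$ so that $5E(X)=3A$. Then $\tau(X)=\frac35(k/A)^{2/3}$, that is,
\[
\frac{3A}{4\pi k}=\Bigl(\frac{\tb}{\tau(X)}\Bigr)^{3/2}.
\]
The last two sums in \eqref{polar} now both equal $\frac32A$. The three lemmas therefore give
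\begin{equation}\label{vol-low}
\sum_P\hv(P)\ \ge\ \frac74\cdot\frac32A-\frac{161}{200}\cdot2\pi k
=2\pi k\left[\frac74\Bigl(\frac{\tb}{\tau(X)}\Bigr)^{3/2}-\frac{161}{200}\right].
\end{equation}

{\em Step 2: counting tetrahedra.} Triangulate the Delaunay tiling without adding vertices. To do so, treat its faces in order of increasing dimension, and cone each one from its lexicographically least vertex over its already triangulated facets not containing that vertex. This is the standard pulling triangulation. It is compatible on common faces, and it is $\Lambda$-periodic because translations preserve the lexicographic order.

Let $t$ be the number of tetrahedra per period. A tetrahedron in $P$ has its vertices on the sphere of $P$, so it is ideal. By Theorem \ref{Milnor},
\begin{equation}\label{vol-high}
\sum_P\hv(P)\le v_3\,t .
\end{equation}

{\em Step 3: counting neighbors.} Let $d(y)$ be the number of edges of the triangulation at $y$. The link of $y$ is a triangulated $2$-sphere with $d(y)$ vertices, so $y$ lies in $2d(y)-4$ tetrahedra. Summing over a period gives $\sum_yd(y)=2k+2t$. The endpoints of an edge are vertices of a common Delaunay cell, so their Voronoi cells share a vertex. Hence $N(y)\ge d(y)$, and
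\[
\overline N(X)\ge2+2t/k .
\]
Together with \eqref{vol-low} and \eqref{vol-high}, this proves \eqref{tradeoff}.

Finally,
\[
\Bigl(\frac{\tb}{\tc}\Bigr)^{3/2}=\frac{3\sqrt2}{4\pi}\Bigl(\frac{192}{95}\Bigr)^{3/2}>0.97004,\qquad\frac{4\pi}{v_3}>12.381 .
\]
For $\tau(X)\le\tc$, the right side of \eqref{tradeoff} is thus greater than
\begin{equation}\label{number}
2+12.381\times0.89257>13.0509 .
\end{equation}
This proves the remaining assertions.
\end{proof}

\section{Minimizers in the cube: proof of Theorem \ref{main}{\it (ii)}}

We extend $Y_n\cap\Omega$ periodically and use minimality to bound the energy of the extension.

\begin{proof}({\bf of Theorem \ref{main}{\it (ii)}})
Dilate by $n^{1/3}$, keep the names $Q$ and $\Omega$, and call the dilated minimizer $Y$. The cube $\Omega$ now has side $L\ge L_0$. We take $L_0$ large; in particular $n\ge L^3\ge4$. Below, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

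By Theorem \ref{CLthm}, every cell has diameter at most $D$ and volume at least $v$. Put
\[
Z=Y\cap\Omega,\qquad k=\sharp Z,\qquad \Omega_s=\{x\in\Omega:\dist(x,\partial\Omega)>s\}.
\]
The cells of $Z$ cover $\Omega_D$ and lie within distance $D$ of $\Omega$. It follows that $cL^3\le k\le CL^3$, and that every point of $\overline\Omega$ is within distance $5D$ of $Z$. Let
\[
X=Z+L\Z^3 .
\]
Then $X\cap\Omega=Y\cap\Omega$, and every point of $\R^3$ is within distance $5D$ of $X$.

\begin{itemize}
\item Claim 1: $\tau(X)\le\tc+O(1/L)$.
\end{itemize}
Take a BCC lattice with $\theta=(k-C_1L^2)/L^3$ points per unit volume. For any fixed $C_1>0$ and large $L$ we have $c/2\le\theta\le C$. At most $\theta L^3+C_2L^2$ of its cells meet $\overline\Omega$, where $C_2$ does not depend on $C_1$. Choose $C_1=C_2$, so that there are at most $k$ such cells. Let $Z'$ consist of the nearest-point projections of their generators onto $\overline\Omega$. Projection does not increase distances to points of $\overline\Omega$. Hence $\dist(\cdot,Z')=O(1)$ on $\overline\Omega$, and
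\[
\int_\Omega\dist^2(x,Z')\dd x\le k\,\tc\,\theta^{-5/3}=\tc L^5k^{-2/3}+O(L^2).
\]

The set $Y'=(Y\setminus Z)\cup Z'$ has at most $n$ points, so its energy is at least that of $Y$. Points of $Q$ at distance more than $D$ from $\Omega$ are no farther from $Y'$ than from $Y$. The rest of $Q\setminus\Omega$ has volume $O(L^2)$ and lies at bounded distance from $Z'$. Therefore
\[
\int_\Omega\dist^2(x,Y)\dd x\le\tc L^5k^{-2/3}+O(L^2).
\]
On $\Omega_D$ we have $\dist(x,X)=\dist(x,Y)$. On $\Omega\setminus\Omega_D$, which has volume $O(L^2)$, we have $\dist(x,X)\le5D$. So the same upper bound holds for $E(X)$, and multiplying it by $k^{2/3}L^{-5}$ proves Claim 1.

\begin{itemize}
\item Claim 2: in both $X$ and $Y$, every generator has $O(1)$ neighbors, and the points of $Z\cap\Omega_{10D}$ have the same neighbors in $X$ as in $Y$.
\end{itemize}
Two generators are neighbors exactly when they lie on the boundary of an open ball free of generators, whose center must be in $Q$ in the case of $Y$. Such a ball has radius at most $5D$. By Theorem \ref{CLthm}, a ball of radius $10D$ contains $O(1)$ points of $Y$. It meets at most eight of the translates of $\Omega$ by $L\Z^3$, so it also contains $O(1)$ points of $X$. This gives the first assertion. A closed ball of radius at most $5D$ that contains a point of $\Omega_{10D}$ lies in $\Omega$, where $X$ and $Y$ agree. This gives the second.

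\medskip
Only $O(L^2)$ points of $Z$ lie outside $\Omega_{10D}$. With neighbors counted in $Y$, Claim 2 yields
\[
\frac1k\sum_{y\in Z\cap\Omega_{10D}}N(y)\ \ge\ \overline N(X)-O(1/L).
\]
By Claim 1, \eqref{tradeoff} and \eqref{number}, the right side is at least $13.0509-O(1/L)$. This proves \eqref{local} if $L_0$ is large enough. Since $N(y)$ is a bounded integer, a fixed positive proportion of the terms in the sum are at least $14$.

If $Y$ is nondegenerate and $y\in Z\cap\Omega_{10D}$, then the Delaunay cells at $y$ are tetrahedra. Every neighbor of $y$ is then joined to $y$ by a Delaunay edge, which is dual to a face of $V_y$. Thus the same sum counts faces.
\end{proof}

\section{Proofs of Lemmas \ref{identity}, \ref{compare} and \ref{test}}\label{sec-lemmas}

We first describe the geometry around a Voronoi edge $e$. The generators whose cells contain $e$ are the vertices of a convex polygon $\Delta$, which is a face of the Delaunay tiling. It is inscribed in a circle whose axis contains $e$. The sides of $\Delta$ correspond to the Voronoi faces containing $e$.

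Let $2h_j$ be the length of the $j$th side. Let $a_j$ be the signed distance from the center of the circle to the line of that side, positive when the center and $\Delta$ lie on the same side of the line. Then
\[
\sum_ja_jh_j=\operatorname{area}(\Delta)>0 .
\]
Number the sides so that the first is a longest one. If $a_j<0$, then all vertices of $\Delta$ lie on the shorter arc cut off by the $j$th side, so that side is strictly the longest. Thus $a_j\ge0$ for all $j\ne1$. For every nonnegative nonincreasing function $g$ we conclude that
\begin{equation}\label{positive}
\sum_ja_jh_j\,g(h_j)\ \ge\ g(h_1)\sum_ja_jh_j\ \ge\ 0 .
\end{equation}

The next identity passes between faces and edges.

\begin{lem}\label{flux}
For each $h>0$ let $\mu(h,\cdot)$ be a locally Lipschitz function on $[h,\infty)$ with $\mu(h,h)=0$. Then, with $\ell$ denoting length,
\begin{equation}\label{flux-eq}
\sum_F\int_F\rho^2\,\partial_\rho\mu(h_F,\rho)\dd\omega
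=\sum_e\int_e\ \sum_ja_jh_j\,\frac{\mu(h_j,\rho)}{\rho^2-h_j^2}\dd\ell .
\end{equation}
\end{lem}

\begin{proof}
Let $F$ separate the cells of $y$ and $y'$, and write $h=h_F$. In the plane of $F$ use the coordinate $p=x-\frac12(y+y')$, so that $\rho^2=h^2+|p|^2$ on $F$. Away from $p=0$, the planar vector field
\[
h\,\mu(h,\rho)\,\frac{p}{|p|^2}
\]
is locally Lipschitz and has divergence $(h/\rho)\,\partial_\rho\mu(h,\rho)$ almost everywhere. Near $p=0$ it is $O(|p|)$, so that point contributes nothing to the divergence theorem.

On an edge $e$ of $F$, the outer normal $\nu$ of $F$ is parallel to the plane of the dual polygon $\Delta$. It is perpendicular to the side $[y,y']$ and points from that side into $\Delta$. Hence $p\cdot\nu=a_j$ on $e$, where $j$ is the index of this side. Apply the divergence theorem and sum over $F$.
\end{proof}

\begin{proof}({\bf of Lemma \ref{identity}})
{\em Step 1: one right-angled tetrahedron.} For $h,a,b>0$ put $r^2=h^2+a^2$ and $R^2=r^2+b^2$. Let $T$ be the tetrahedron with vertices
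\[
o=(0,0,0),\qquad q=(0,0,b),\qquad m=(a,0,b),\qquad y=(a,h,b),
\]
in the Klein model with center $o$ and radius $R$. Its only ideal vertex is $y$. We claim that its hyperbolic volume is
\begin{equation}\label{ortho}
\frac{ah}2\int_0^b\psi\bigl(h,\sqrt{r^2+s^2}\bigr)\dd s,\qquad\text{where}\quad
\psi(h,\rho)=\frac{\log(\rho/h)}{\rho\,(\rho^2-h^2)} .
\end{equation}
This is a form of Lobachevsky's classical formula, and we derive it by the usual half-space computation (cf.\ \cite{Mi}).

Dihedral angles along edges through the center $o$ equal the Euclidean ones. The angle $\alpha$ along $oq$ satisfies $\cos\alpha=a/r$. The faces $oqy$ and $omy$ have inner normals $(h,-a,0)$ and $(-b,0,a)$. So the angle along $oy$ is $\frac\pi2-\beta$, where $\tan\beta=hb/(aR)$. Reflections in planes through $o$ are hyperbolic isometries. They show that the face $oqm$ is orthogonal to $qmy$ and to $omy$, and that $oqy$ is orthogonal to $qmy$.

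Pass to the upper half-space model, with $y$ at infinity and $oqm$ on the unit hemisphere. The vertical faces $qmy$ and $omy$ lie in planes through the origin. The plane of $oqy$ is at distance $\cos\alpha$ from the origin. Thus $T$ is the region above the hemisphere and over a right triangle, which has angle $\beta$ at the origin and adjacent leg $\cos\alpha$. Its volume is
\[
\int_0^\beta\!\!\int_0^{\cos\alpha/\cos\phi}\frac{u\dd u\dd\phi}{2(1-u^2)}
=-\frac14\int_0^\beta\log\Bigl(1-\frac{\cos^2\alpha}{\cos^2\phi}\Bigr)\dd\phi .
\]
Substitute $\tan\phi=hs/(a\rho)$, where $\rho=\sqrt{r^2+s^2}$ and $0\le s\le b$. Then
\[
\frac1{\cos^2\phi}=\frac{r^2(\rho^2-h^2)}{a^2\rho^2},\qquad
1-\frac{\cos^2\alpha}{\cos^2\phi}=\frac{h^2}{\rho^2},\qquad
\frac{\mathrm d\phi}{\mathrm ds}=\frac{ah}{\rho\,(\rho^2-h^2)},
\]
and \eqref{ortho} follows.

\medskip
{\em Step 2: one Delaunay cell.} Let $P$ have circumcenter $o$. For a facet $\Delta$ of $P$, let $r_\Delta$ be its circumradius. Let $b_\Delta$ be the signed distance from $o$ to its plane, positive when $o$ is on the same side as $P$.

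Almost everywhere, the indicator function of $P$ is the sum of the indicator functions of the pyramids with apex $o$ and base $\Delta$, taken with the signs of $b_\Delta$. In the same way, $\Delta$ is the sum of the triangles joining its circumcenter to its sides, taken with the signs of $a_j$. Bisecting each of these triangles splits the pyramid over it into two copies of the tetrahedron of Step 1, with parameters $h_j,|a_j|,|b_\Delta|$. Pieces with $a_j=0$ or $b_\Delta=0$ have no volume. Since \eqref{ortho} is odd in $a$ and in $b$, we obtain
\begin{equation}\label{one-cell}
\hv(P)=\sum_{\Delta\subset P}\int_0^{b_\Delta}\sum_ja_jh_j\,\psi\Bigl(h_j,\sqrt{r_\Delta^2+s^2}\Bigr)\dd s .
\end{equation}

{\em Step 3: summation.} Each $\Delta$ is a facet of two cells $P$ and $P'$. Call the corresponding signed distances $b$ and $b'$. Parametrize the axis of $\Delta$ by the signed height $s$, increasing towards $P$. The two circumcenters are at $s=b$ and $s=-b'$. The vertices of $P$ not in $\Delta$ lie outside the sphere of $P'$, which gives $-b'<b$. The Voronoi edge dual to $\Delta$ is the interval $[-b',b]$, and on it $\rho^2=r_\Delta^2+s^2$.

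The integrand in \eqref{one-cell} is even in $s$, so the two contributions of $\Delta$ add up to the integral over this edge. Hence
\[
\sum_P\hv(P)=\sum_e\int_e\ \sum_ja_jh_j\,\psi(h_j,\rho)\dd\ell .
\]
Now apply Lemma \ref{flux} with $\mu(h,\rho)=\rho^{-1}\log(\rho/h)$, for which $\rho^2\partial_\rho\mu=1-\log(\rho/h)$.
\end{proof}

\begin{proof}({\bf of Lemma \ref{compare}})
For $R\ge h>0$ and $\rho\ge h$ define
\[
J_h(R)=\int_h^R\frac{f(s)}{s^2}\dd s-\frac1R\log\frac Rh,\qquad
\mu(h,\rho)=\sup_{R\ge\rho}J_h(R)-J_h(\rho).
\]
By \eqref{disc} we have $J_h\le0=J_h(h)$. So $\mu$ is finite and nonnegative, and $\mu(h,h)=0$.

The function $\rho\mapsto\sup_{R\ge\rho}J_h(R)$ is nonincreasing. It is locally Lipschitz, because its decrease over an interval is at most the oscillation of $J_h$ there. Thus $\mu$ is admissible in Lemma \ref{flux}, and for almost every $\rho$,
\begin{equation}\label{mu-deriv}
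\rho^2\,\partial_\rho\mu(h,\rho)\ \le\ -\rho^2J_h'(\rho)=1-\log\frac\rho h-f(\rho).
\end{equation}
It remains to show that the right side of \eqref{flux-eq} is nonnegative for this $\mu$.

Fix $\rho$, let $h<\rho$, and put $u=\log(\rho/h)>0$. For $R\ge\rho$ the definition of $J$ gives
\[
J_h(R)-J_h(\rho)=J_\rho(R)+u\Bigl(\frac1\rho-\frac1R\Bigr).
\]
Consequently
\[
\frac{\mu(h,\rho)}{\rho^2-h^2}
=\frac{u}{\rho^2(1-e^{-2u})}\cdot\sup_{R\ge\rho}\left[\frac{J_\rho(R)}u+\frac1\rho-\frac1R\right].
\]
The first factor is positive and increasing in $u$. The second is nonnegative, as one sees by taking $R=\rho$. It is nondecreasing in $u$, because $J_\rho(R)\le0$. Hence $h\mapsto\mu(h,\rho)/(\rho^2-h^2)$ is nonnegative and nonincreasing on $(0,\rho)$.

On a Voronoi edge we have $\rho>h_j$ for all $j$, except possibly at one point. By \eqref{positive}, the integrand on the right of \eqref{flux-eq} is nonnegative almost everywhere. The lemma now follows from \eqref{flux-eq} and \eqref{mu-deriv}.
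\end{proof}

\begin{proof}({\bf of Lemma \ref{test}})
We may assume that $c=h/R<1$. Put $\kappa=(1+c^2)/2$. Integration gives
\[
h\int_h^R\frac{f(s)}{s^2}\dd s=\frac7{16}\,c(1-c^2)\,(5R^3-3\kappa R^5)-\frac{161}{200}(1-c).
\]
The maximum of $5R^3-3\kappa R^5$ over $R>0$ is $2\kappa^{-3/2}$. After division by $1-c$, it therefore suffices to prove
\[
\frac74\cdot\frac{c(1+c)}{2\kappa^{3/2}}-\frac{161}{200}\ \le\ \frac{c\log(1/c)}{1-c}.
\]
Write $c=(1-z)/(1+z)$ with $0<z<1$. Since $\log(1/c)\ge2z+\frac23z^3$, it is enough to show that
\begin{equation}\label{one-var}
(1-z)\Bigl(1+\frac{z^2}3\Bigr)+\frac{161}{200}-\frac74\,\frac{1-z^2}{(1+z^2)^{3/2}}\ \ge\ 0 .
\end{equation}

Taylor's theorem gives $(1+z^2)^{-3/2}\le1-\frac32z^2+\frac{15}8z^4$, and so $(1-z^2)(1+z^2)^{-3/2}\le1-\frac52z^2+\frac{27}8z^4$. The left side of \eqref{one-var} is thus at least
\[
p(z)=\frac{11}{200}-z+\frac{113}{24}z^2-\frac13z^3-\frac{189}{32}z^4 .
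\]
We consider three ranges of $z$.
\begin{enumerate}
\item[(a)] Let $z\le\frac18$. Then $\frac{113}{24}-\frac z3-\frac{189}{32}z^2\ge\frac{14}3-\frac{189}{2048}>\frac{50}{11}$, so
\[
p(z)\ge\frac{11}{200}-z+\frac{50}{11}z^2=\frac{50}{11}\Bigl(z-\frac{11}{100}\Bigr)^2\ge0 .
\]
\item[(b)] Let $\frac18\le z\le\frac12$. The derivative $p'(z)=-1+\frac{113}{12}z-z^2-\frac{189}8z^3$ is concave on this interval, with $p'(\frac18)>0.11$ and $p'(\frac12)>0.5$. Hence $p(z)\ge p(\frac18)\ge0$.
\item[(c)] Let $z\ge\frac12$. Then $(1+z)(1+z^2)^{-3/2}\le(1+z)/(1+z^2)\le\frac65$. The left side of \eqref{one-var} is therefore at least $\frac{161}{200}-\frac{11}{10}(1-z)>0$.
\end{enumerate}
This proves \eqref{one-var}.
\end{proof}

\section{Conclusion and open questions}

The best constant in the Choksi--Lu bound on the number of neighbors is at least $14$. Moreover, cells with at least $14$ neighbors occur throughout a large optimal CVT, within a bounded number of cell diameters of every point. Two questions remain.

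The first is whether large optimal CVTs must have cells with at least $14$ two-dimensional faces even if they are degenerate. Our argument counts the diagonals added in triangulating the Delaunay cells, and it does not exclude degenerate minimizers. The margin here is small: the face centered cubic lattice has $18$ neighbors but only $12$ faces per cell, and its energy is within $0.3\%$ of $\tc$.

The second is whether the mean number of neighbors tends to $14$, as Gersho's conjecture suggests. The BCC lattice has six Delaunay tetrahedra per generator, each of hyperbolic volume about $0.951$. An argument that bounds each tetrahedron by $v_3$ and assumes only $\tau(X)\le\tc$ therefore cannot raise $13.05$ beyond about $13.25$. Further progress would have to use the fact that the Delaunay tetrahedra cannot all be close to regular ideal tetrahedra while the energy stays low.

\end{document}
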